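# Excitatory Neural Systems as Nonlinear Filters

Claude

*Autonomous unpublished manuscript*

**Most cortical synapses are excitatory, yet a feedforward network of static excitatory synapses computes only monotone functions. Maass and Sontag (2000) proved that networks with dynamic synapses approximate every time-invariant filter with fading memory, using weights of both signs. In this article we remove all negative weights, including those of the output, and characterize the filters that can still be approximated. With synaptic depression, the only remaining restriction is that the response to *constant* inputs be nondecreasing. If depression is so strong that the sustained synaptic current declines at high rates, no restriction remains. For the standard model of depression, two dynamic synapses in series are necessary and sufficient. Facilitation alone yields exactly the monotone filters and gives rise to an infinite depth hierarchy.**

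## 1 Introduction

The efficacy of a biological synapse depends on its recent input. Varela et al. (1997) described this dependence by a product

$$w(t)=w\cdot D(t)\cdot(1+F(t)),$$

where $D(t)\in(0,1]$ accounts for depression and $F(t)\ge0$ for facilitation. Theorem 1 of Maass and Sontag (2000) states that feedforward networks with such synapses approximate exactly the time-invariant filters with fading memory. By Boyd and Chua (1985), these are the uniform limits of Volterra polynomials.

That theorem lets the constants $w$ and the output weights take either sign. Maass and Sontag point out in their section 3.4 that this is biologically unrealistic. Following Maass (2000), they confine inhibition to a winner-take-all stage. Parisien, Anderson, and Eliasmith (2008) similarly move negative weights into a population of interneurons. Both constructions still depend on inhibition. Later universality theorems for filters also leave the signs of the weights or of the readout unrestricted (Maass, Natschläger, & Markram, 2002; Grigoryeva & Ortega, 2018; Wang & Xue, 2023; Álvarez-López, Ortega, & Rossmannek, 2026).

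For static networks, the effect of removing inhibition is known. With nonnegative weights one can approximate the monotone functions and nothing else (Sill, 1998; Daniels & Velikova, 2010; Mikulincer & Reichman, 2022). This has been offered as a reason that inhibition exists (Wang et al., 2023). It is also known that depression emphasizes transients (Abbott, Varela, Sen, & Nelson, 1997) and can produce direction selectivity (Chance, Nelson, & Abbott, 1998). We are not aware of an earlier characterization of the filters that excitatory dynamic synapses can approximate.

We show that depression can replace inhibition everywhere, except possibly in the response to constant inputs. For example, under the standard model a linear filter with kernel $h$ can be approximated without inhibition if and only if $\int h\ge0$, however often $h$ changes sign. For some versions of the model with two depression factors, excitatory networks approximate the entire class of Maass and Sontag. We also allow the inputs to vanish, which their theorem 1 excludes.

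Section 2 defines the networks and reduces approximation to a question about an order relation on inputs. Section 3 proves the characterization and determines the depth it requires. Section 4 treats spatiotemporal patterns, and section 5 concludes.

## 2 Basic Concepts

Fix $0\le B_0<B_1$ and $B_2>0$. Let $U$ consist of all functions $\mathbb R\to[B_0,B_1]$ with Lipschitz constant at most $B_2$. A *filter* $\mathcal F$ assigns to each input $u=\langle u_1,\dots,u_n\rangle\in U^n$ a function $\mathcal Fu:\mathbb R\to\mathbb R$. It is *time invariant* if it commutes with the delays $\mathcal S_Tu(t)=u(t-T)$. It has *fading memory* if $\mathcal Fu(0)$ depends only on $u|_{(-\infty,0]}$ and is continuous under uniform convergence on bounded intervals.

We write FM for the space of filters with both properties. Approximation always refers to the norm $\|\mathcal F\|=\sup_{u,t}|\mathcal Fu(t)|$. The restrictions of the inputs to $(-\infty,0]$ form a compact metrizable space by the Arzelà–Ascoli theorem, and FM is isometric to the space of continuous functions on it. In particular, FM is closed under uniform limits. When we compare inputs, we compare only these restrictions.

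The *steady state* of $\mathcal F\in\mathrm{FM}$ is the function $\bar{\mathcal F}(c)$ that gives its output for the constant input $c\in[B_0,B_1]^n$. Vectors are ordered componentwise.

A *sigmoid* is an increasing bijection $\sigma:\mathbb R\to(0,1)$. We require monotonicity because a decreasing piece of the activation function would act as inhibition. Put $B=\max(1,B_1)$, and call a continuous function $\mathbb R\to[0,B]$ a *signal*. For $\mu>0$ we write

$$M_\mu x(t)=\mu\int_0^\infty e^{-\mu\tau}x(t-\tau)\,d\tau .$$

**Definition 1.** A *depression filter* is a time-invariant fading memory filter $\mathcal D$ on signals, with values in $(0,1]$, that has the following property: if $x\le y$ on $(-\infty,0]$ and $x,y$ are not identical there, then $\mathcal Dx(0)>\mathcal Dy(0)$.

The standard example is the model of Tsodyks, Pawelzik, and Markram (1998),

$$\mathcal D_{\lambda,\beta}x(t)=\lambda\int_0^\infty e^{-\lambda\tau}\exp\Big(-\beta\int_{t-\tau}^t x(s)\,ds\Big)d\tau, \tag{2.1}$$

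with recovery time $1/\lambda>0$ and utilization $\beta>0$. Products of depression filters are again depression filters. This covers rate versions of the models with several depression factors in Varela et al. (1997).

**Definition 2.** An *excitatory network* is a finite feedforward network of gates

$$y=\sigma\Big(w_0+\sum_i w_i\,\mathcal H_ix_i\Big),\qquad w_i\ge0\ \ (i\ge1),$$

where each $x_i$ is an input line or an earlier gate. Its output is $\alpha_0+\sum_k\alpha_ky_k$ with $\alpha_k\ge0$ for $k\ge1$. The constants $w_0$ and $\alpha_0$, which set thresholds and the output baseline, are arbitrary.

In the class EN, every synapse has the form

$$\mathcal Hx=x\cdot(1+\rho\gamma M_{1/\gamma}x),\qquad \rho\ge0,\ \gamma>0. \tag{2.2}$$

In the class EN\*, one depression filter $\mathcal D$ is given, and synapses may also have the form

$$\mathcal Hx=x\cdot\mathcal Dx\cdot(1+\rho\gamma M_{1/\gamma}x). \tag{2.3}$$

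The synapse $\mathcal Hx=x$ is called *static*, and all others are called *dynamic*. The *dynamic depth* of a network is the largest number of dynamic synapses on a path.

For $\rho>0$, equations 2.2 and 2.3 are the synapses of the classes DN and DN\* of Maass and Sontag.

**Remark 1.**

1. For $\mathcal D=\mathcal D_{\lambda,\beta}$, the sustained current $c\bar{\mathcal D}(c)=\lambda c/(\lambda+\beta c)$ is increasing. For the product $\mathcal D_{\lambda,\beta}\cdot\mathcal D_{\lambda',\beta'}$, it decreases once $c^2>\lambda\lambda'/(\beta\beta')$.

2. Let $c>0$ and $\mu=\lambda+\beta c$. Expanding the exponential in equation 2.1 gives, uniformly for $g$ in a bounded set,
$$\mathcal D_{\lambda,\beta}(c+\varepsilon g)=\frac\lambda\mu\Big(1-\varepsilon\frac\beta\mu M_\mu g\Big)+O(\varepsilon^2). \tag{2.4}$$

3. Let $g$ be bounded and continuous, and suppose that on $[-a,0]$ it is nonnegative and not identically zero. Then $M_\mu g(0)>0$ for all large $\mu$. Indeed, $g\ge c>0$ on some interval $[-b-\delta,-b]\subset(-a,0]$, so
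$$M_\mu g(0)\ge ce^{-\mu b}(1-e^{-\mu\delta})-e^{-\mu a}\sup|g|.$$

Excitatory networks cannot subtract, so the Stone–Weierstrass theorem does not apply to them. We use an ordered substitute in the spirit of Nachbin (1965). Its proof follows the max–min constructions for static monotone networks (Sill, 1998; Mikulincer & Reichman, 2022).

**Definition 3.** A *cone* is a closed set $\mathcal C\subseteq\mathrm{FM}$ that contains all constants and is closed under sums, positive multiples, and $G\mapsto\sigma(G)$ for at least one sigmoid $\sigma$. Its *order* is defined by

$$u\preceq v\iff Gu(0)\le Gv(0)\ \text{ for all }G\in\mathcal C .$$

**Lemma 1.** *For every cone $\mathcal C$ and every $\mathcal F\in\mathrm{FM}$,*

$$\inf_{G\in\mathcal C}\|\mathcal F-G\|=\tfrac12\sup_{u\preceq v}\big(\mathcal Fu(0)-\mathcal Fv(0)\big).$$

*In particular, $\mathcal C$ contains every continuous nondecreasing function of finitely many of its members.*

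**Proof.** Denote the supremum by $\Delta\ge0$. If $G\in\mathcal C$ and $u\preceq v$, then $\mathcal Fu(0)-\mathcal Fv(0)\le2\|\mathcal F-G\|$. This gives one inequality.

For the other, evaluate all filters at time 0 and fix $\varepsilon,\delta>0$. For $a\in\mathbb R$, consider the compact sets

$$P=\{\mathcal F\ge a+\Delta+\varepsilon\},\qquad Q=\{\mathcal F\le a\}.$$

We construct $N_a\in\mathcal C$ with values in $[0,1]$ that is at least $1-\delta$ on $P$ and at most $\delta$ on $Q$. If either set is empty, a constant will do.

For $u\in P$ and $v\in Q$, the relation $u\preceq v$ fails. After an increasing affine rescaling, some $J_{uv}\in\mathcal C$ is therefore greater than $1$ at $u$ and less than $-1$ at $v$. For each $u$, choose a finite set $V_u$ such that the open sets $\{J_{uv}<-1\}$, $v\in V_u$, cover $Q$. Then choose a finite set $W$ such that the open sets $\bigcap_{v\in V_u}\{J_{uv}>1\}$, $u\in W$, cover $P$. Put

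$$A_u=\sigma\Big(k_2\Big(\sum_{v\in V_u}\sigma(k_1J_{uv})-|V_u|+\tfrac12\Big)\Big),\qquad N_a=\sigma\Big(k_3\Big(\sum_{u\in W}A_u-\tfrac12\Big)\Big).$$

For large $k_1$ and $k_2$, some $A_u$ is close to 1 at each point of $P$, and all $A_u$ are close to 0 on $Q$. For large $k_3$, the filter $N_a$ is then as required.

Now let $a_0=\min\mathcal F-\Delta-\varepsilon$, choose $m$ with $a_0+m\varepsilon\ge\max\mathcal F$, and take $\delta=1/(m+1)$. Set $G=a_0+\varepsilon\sum_{j=0}^mN_{a_0+j\varepsilon}$. Counting the terms that are forced to be near 1 or near 0 gives

$$\mathcal F-\Delta-2\varepsilon\le G\le\mathcal F+2\varepsilon .$$

Hence $G+\Delta/2$ is within $\Delta/2+2\varepsilon$ of $\mathcal F$. The last assertion of the lemma is the case $\Delta=0$. ∎

For whichever class of networks is under discussion, let $\mathcal E_d$ be the closure of the set of filters computed at dynamic depth at most $d$. Let $\mathcal E$ be the closure of $\bigcup_d\mathcal E_d$. These sets are cones, because static synapses are available.

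**Lemma 2.** *The input lines $u\mapsto u_i$ belong to $\mathcal E_0$. If $G\in\mathcal E_d$ has values in $[0,1]$ and $\mathcal H$ is an available synapse, then $\mathcal HG\in\mathcal E_{d+1}$. The same holds with $\mathcal E$ in place of both cones.*

**Proof.** For the first claim, apply $\sigma^{-1}$ to the gate $\sigma(u_i)$ and use lemma 1.

Next, $G_k\to G$ implies $\mathcal HG_k\to\mathcal HG$. Otherwise compactness would give, along a subsequence, inputs $u^k\to u$ with $|\mathcal HG_ku^k(0)-\mathcal HGu^k(0)|$ bounded away from zero. But $G_ku^k$ and $Gu^k$ both converge to $Gu$ uniformly on bounded intervals of the past. This contradicts the fading memory of $\mathcal H$.

We may therefore assume that $G$ has values in $(0,1)$. Then $\sigma^{-1}(G)\in\mathcal E_d$, so $G$ is a limit of single gates $y$ of dynamic depth at most $d$. For these, $\sigma(\mathcal Hy)\in\mathcal E_{d+1}$, and hence $\mathcal Hy\in\mathcal E_{d+1}$. Passing to the limit proves the claim. The argument for $\mathcal E$ is identical. ∎

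**Remark 2.** Networks with $4d+3$ layers of gates are dense in $\mathcal E_d$. Indeed, every gate is a nondecreasing function of the present values of the input lines and of the outputs $\mathcal Hy$ of dynamic synapses. These signals thus determine the order of $\mathcal E_d$. The $J_{uv}$ in lemma 1 can be taken to be increasing affine functions of them, and the construction adds three layers. By induction, each presynaptic gate $y$ can be approximated by $\sigma(N)$, where $N$ has $4d-1$ layers and dynamic depth at most $d-1$.

## 3 Computations on Temporal Patterns

**3.1 Characterizing the Computational Power of Excitatory Networks.** Our main result holds for every sigmoid and every depression filter.

**Theorem 1.** *Every $\mathcal F\in\mathrm{FM}$ satisfies*

$$\inf_{N\in \mathrm{EN}^*}\|\mathcal F-N\|\le\tfrac12\max_{c\le c'}\big(\bar{\mathcal F}(c)-\bar{\mathcal F}(c')\big). \tag{3.1}$$

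*If $c\bar{\mathcal D}(c)$ is nondecreasing on $[0,B]$, then equality holds, and three conditions on an arbitrary filter $\mathcal F$ on $U^n$ are equivalent:*

*(a) $\mathcal F$ is a uniform limit of excitatory networks from $\mathrm{EN}^*$.*

*(b) $\mathcal F$ belongs to FM and has a nondecreasing steady state.*

*(c) $\mathcal F$ is a uniform limit of Volterra polynomials and has a nondecreasing steady state.*

*If $c\bar{\mathcal D}(c)$ fails to be nondecreasing on $[0,1]$, then the equivalence holds with the condition on the steady state deleted. Excitatory networks then approximate all of FM.*

The two cases are exhaustive when $B_1\le1$, that is, when the inputs fire no faster than the gates. In the first case, a single inhibitory connection without memory makes up for everything that is missing.

**Corollary 1.** *Let $y=\sigma(u_1+\dots+u_n)$. For every $\mathcal F\in\mathrm{FM}$ and $\varepsilon>0$, there are $N\in\mathrm{EN}^*$ and $\alpha\ge0$ with $\|\mathcal F-(N-\alpha y)\|<\varepsilon$.*

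**Remark 3.** The strict inequality in definition 1 cannot simply be dropped. Take $\mathcal Dx(t)=1/(1+x(t-1))$. On signals of period 1 we have $x\cdot\mathcal Dx=x/(1+x)$, so every excitatory network preserves the pointwise order between inputs of period 1. The filter $u(t-\frac12)-u(t)$ does not preserve this order, although its steady state is zero.

We prepare the proof with two lemmas. The first shows that facilitation provides delays. For $w>0$, put

$$\mathrm{Max}_wx(t)=\max_{[t-w,t]}x,\qquad \mathrm{Min}_wx(t)=\min_{[t-w,t]}x .$$

**Lemma 3.** *Let $\mathcal C\subseteq\mathcal C'$ be cones. Assume that $\mathcal HG\in\mathcal C'$ for every synapse $\mathcal H$ of the form 2.2 and every $G\in\mathcal C$ with values in $(0,1)$. Then $\mathrm{Max}_wG$ and $\mathrm{Min}_wG$ belong to $\mathcal C'$ for all $G\in\mathcal C$. If $\mathcal C=\mathcal C'$, then $\mathcal C$ is closed under all delays $\mathcal S_T$ with $T>0$.*

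**Proof.** For $\gamma=1/\mu$ and $\rho=2\mu$ we have

$$\mathcal H(\tfrac12+\varepsilon G)=1+\varepsilon(2G+M_\mu G)+O(\varepsilon^2).$$

Hence $2G+M_\mu G\in\mathcal C'$ for all $G\in\mathcal C$ and $\mu>0$.

Let $u\preceq v$ in the order of $\mathcal C'$, and suppose that $\max_{[-w,0]}Gu>\theta>\max_{[-w,0]}Gv$. Put $G'=\max(G,\theta)\in\mathcal C$. On $[-w,0]$, the function $g=G'u-G'v$ is nonnegative and not identically zero. By remark 1, $2g(0)+M_\mu g(0)>0$ for large $\mu$, which contradicts $u\preceq v$. Lemma 1 now gives $\mathrm{Max}_wG\in\mathcal C'$. For $\mathrm{Min}_w$, use $G'=\min(G,\theta)$ in the same way.

For the delays we use the closing operator of mathematical morphology (Serra, 1982). Let $Cx(t)$ be the minimum of $\max_Ix$ over all closed intervals $I\ni t$ of length $w$. Then $\mathrm{Min}_w\mathrm{Max}_w=\mathcal S_wC$. On each interval $I$ of length $w$ we have $x\le Cx\le\max_Ix$. Thus $\max_ICx=\max_Ix$, and $C^2=C$. Consequently,

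$$(\mathrm{Min}_w\mathrm{Max}_w)^k=\mathcal S_{kw}C. \tag{3.2}$$

The functions $Gu$, $u\in U^n$, are uniformly equicontinuous, so $CG\to G$ as $w\to0$. Taking $w=T/k$ and $k\to\infty$ gives $\mathcal S_TG\in\mathcal C$. ∎

The second lemma turns a comparison between two inputs into a comparison between two times.

**Lemma 4.** *Let $\mathcal C$ be a cone, let $u,v\in U^n$, and let $I=[-a,0]$ with $a>0$. Assume:*

*(i) Whenever $G\in\mathcal C$ satisfies $Gu\le Gv$ on $I$ and $Gu(0)=Gv(0)$, we have $Gu=Gv$ on $I$.*

*(ii) Some $K\in\mathcal C$ satisfies $\max_IKu<\min_IKv$.*

*Then $Gv(t)\le Gv(0)$ and $Gu(t)\ge Gu(0)$ for all $G\in\mathcal C$ and $t\in I$.*

**Proof.** After composing $K$ with a nondecreasing function, we may assume that $Ku=0$ and $Kv=1$ on $I$. We may also assume that $G$ has values in $[0,1]$. The filters

$$G'=\max\big(K+G,\ 1+Gv(0)\big),\qquad G''=\min\big(K+G,\ Gu(0)\big)$$

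belong to $\mathcal C$. For $t\in I$ they satisfy

$$G'u(t)=1+Gv(0),\qquad G'v(t)=1+\max\big(Gv(t),Gv(0)\big),$$

$$G''u(t)=\min\big(Gu(t),Gu(0)\big),\qquad G''v(t)=Gu(0).$$

Assumption (i) applies to both and gives the two inequalities. ∎

**Proof of Theorem 1.** By lemmas 2 and 3, the cone $\mathcal C=\mathcal E$ has three properties:

- It contains the input lines.
- It is closed under delays.
- It contains $G\cdot\mathcal DG$ whenever $G\in\mathcal C$ has values in $(0,1)$.

Using only these properties, we prove that

$$u\preceq v\text{ and }u\ne v\quad\Longrightarrow\quad u\text{ and }v\text{ are constant.} \tag{3.3}$$

Let $u\preceq v$ and $u\neq v$. Closure under delays gives $Gu\le Gv$ on $(-\infty,0]$ for every $G\in\mathcal C$.

*Step 1: If $G\in\mathcal C$ and $Gu(0)=Gv(0)$, then $Gu=Gv$ on $(-\infty,0]$.* Rescale $G$ to have values in $(0,1)$. If the two functions differed, definition 1 would give $\mathcal DGu(0)>\mathcal DGv(0)$. The filter $G\cdot\mathcal DG$ would then be larger for $u$ than for $v$ at time 0, contrary to $u\preceq v$.

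*Step 2: For every $G\in\mathcal C$, the function $Gv$ is nondecreasing and $Gu$ is nonincreasing on $(-\infty,0]$.* Choose $i$ with $u_i\ne v_i$. Step 1 gives $u_i(0)<v_i(0)$. By continuity, the $i$th input line satisfies assumption (ii) of lemma 4 for some $a>0$. Assumption (i) follows from step 1. Applying the lemma to all delayed copies of $G$ gives

$$Gv(s+t)\le Gv(s),\qquad Gu(s+t)\ge Gu(s)$$

for all $s\le0$ and $t\in[-a,0]$. This proves the claim.

*Step 3: Both inputs are constant.* Let $G$ be any input line, rescaled to have values in $(0,1)$, and suppose that $Gv$ is not constant. By step 2, we can choose $s<0$ and $\theta$ with $Gv(s)<\theta<Gv(0)$. Put $G'=\min(G,\theta)$ and $x=G'v$.

On $(-\infty,0]$, the signal $x$ is nondecreasing and nonconstant, and it equals $\theta$ on some interval $[-b,0]$ with $b>0$. Thus $\mathcal S_bx\le x$ on the past. The two are not identical, since otherwise $x$ would be periodic and hence constant. Definition 1 gives $\mathcal Dx(-b)>\mathcal Dx(0)$. The response of $G'\cdot\mathcal DG'$ to $v$ is therefore larger at time $-b$ than at time 0, contradicting step 2.

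If $Gu$ is not constant, choose $Gu(0)<\theta<Gu(s)$ and put $G'=\max(G,\theta)$. The same argument shows that the response of $G'\cdot\mathcal DG'$ to $u$ is smaller at some time $-b$ than at time 0. This again contradicts step 2, and implication 3.3 is proved.

For constant inputs, $c\preceq c'$ implies $c\le c'$, because the input lines belong to $\mathcal C$. Lemma 1 now yields inequality 3.1.

Suppose that $c\bar{\mathcal D}(c)$ is nondecreasing on $[0,B]$. Then every synapse has a nondecreasing steady state, and so does every excitatory network. Hence $c\preceq c'$ holds exactly when $c\le c'$. Lemma 1 gives equality in 3.1. Since $\mathcal E\subseteq\mathrm{FM}$, conditions (a) and (b) are equivalent.

Suppose instead that $p\bar{\mathcal D}(p)>q\bar{\mathcal D}(q)$ for some $0\le p<q\le1$. If $c\preceq c'$ and $c\ne c'$, then $c_i<c'_i$ for some $i$. Choose a continuous nondecreasing $\varphi$ with values in $[0,1]$ such that $\varphi(c_i)=p$ and $\varphi(c_i')=q$. For $G=\varphi(u_i)$, the filter $G\cdot\mathcal DG$ belongs to $\mathcal E$ by lemma 2 and is larger at $c$ than at $c'$. This is a contradiction. Thus $\preceq$ is equality, and lemma 1 gives $\mathcal E=\mathrm{FM}$.

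In both cases, (b) and (c) are equivalent because FM is the uniform closure of the Volterra polynomials (Boyd & Chua, 1985; for several input lines, see Maass & Sontag, 2000). ∎

**Proof of Corollary 1.** The pairs $c\le c'$ with $\bar{\mathcal F}(c)-\bar{\mathcal F}(c')\ge\varepsilon$ form a compact set, on which $\bar y(c')-\bar y(c)$ is bounded below by a positive number. For large $\alpha$, the right side of inequality 3.1 for $\mathcal F+\alpha y$ is therefore at most $\varepsilon/2$. ∎

**3.2 Networks in Which Every Synapse Depresses.** The class EN\* mixes synapses with and without depression. In the class DN\* of Maass and Sontag, every synapse carries the given depression filter and none is static. For the standard model, this makes no difference.

**Theorem 2.** *Let $\sigma(s)=1/(1+e^{-s})$, and let $\mathcal D=\mathcal D_{\lambda,\beta}$ with any fixed $\lambda,\beta>0$. Consider the excitatory networks all of whose synapses have the form 2.3 with $\rho>0$. They approximate exactly the filters in FM with a nondecreasing steady state.*

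**Proof.** Necessity follows from theorem 1. For sufficiency, let $\mathcal J$ be the closure of the set of currents $w_0+\sum w_i\mathcal H_ix_i$ that can enter a gate of such a network. It contains the constants and is closed under sums and positive multiples. By the continuity shown in lemma 2, it contains $\mathcal H\sigma(J)$ for each $J\in\mathcal J$ and each synapse $\mathcal H$ of the form 2.3, including the limiting case $\rho=0$.

First operate a gate at a low rate. For small $\delta>0$,

$$x=\sigma(J+\log\delta)=\delta e^J+O(\delta^2),\qquad \mathcal Dx=1+O(\delta).$$

Use the weight $1/\delta$ and the facilitation parameter $\rho/\delta$. Letting $\delta\to0$ shows that

$$e^J\big(1+\rho\gamma M_{1/\gamma}e^J\big)\in\mathcal J\qquad(\rho\ge0,\ \gamma>0). \tag{3.4}$$

Next operate a gate near saturation:

$$x=\sigma(J-\log\delta)=1+\delta g,\qquad g=-e^{-J}+O(\delta).$$

Put $\mu=\lambda+\beta$, and choose $\gamma=1/\mu$ and $\rho\gamma=\beta/\lambda$. The facilitation factor is then $\frac\mu\lambda(1+\delta\frac\beta\mu M_\mu g)$. By equation 2.4, its product with $\mathcal Dx$ is $1+O(\delta^2)$. Hence $(\mathcal Hx-1)/\delta\to-e^{-J}$, so $-e^{-J}\in\mathcal J$.

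Combining the two regimes shows that $\mathcal J$ is closed under the sigmoid $s\mapsto\exp(-e^{-s})$. Thus $\mathcal J$ is a cone. If $G\in\mathcal J$ has values in $(0,1)$, lemma 1 gives $\log G\in\mathcal J$ and $\sigma^{-1}(G)\in\mathcal J$. The first fact, together with equation 3.4 and lemma 3, shows that $\mathcal J$ is closed under delays. The second shows that $G\cdot\mathcal DG\in\mathcal J$.

It remains to recover the input lines. Put $r=\mathcal Du_i$ and $z=u_ir$, so that $z\in\mathcal J$. By equation 2.1, $r$ is a bounded solution of $\dot r=\lambda(1-r)-\beta z$. Hence $r=1-(\beta/\lambda)M_\lambda z>0$ and

$$u_i=\frac{z}{1-(\beta/\lambda)M_\lambda z}.$$

The filter $M_\lambda z$ belongs to $\mathcal J$, since it is a uniform limit of nonnegative combinations of delays of $z$. The right side is nondecreasing in $z$ and in $M_\lambda z$, so $u_i\in\mathcal J$ by lemma 1.

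The cone $\mathcal J$ thus has the three properties that imply 3.3. By lemma 1, it contains every $\mathcal F\in\mathrm{FM}$ with a nondecreasing steady state. Finally, $\frac4\varepsilon(\sigma(\varepsilon\mathcal F)-\frac12)\to\mathcal F$ as $\varepsilon\to0$, so one more gate turns a current into a network output. ∎

**3.3 Two Depressing Synapses in Series.** The preceding proofs build delays from long chains of synapses. If recovery times can be chosen, neither long chains nor facilitation are needed. Fix $\beta>0$. Let $\mathrm{EN}^-$ be the class of excitatory networks whose synapses are static or have the form $x\cdot\mathcal D_{\lambda,\beta}x$, with $\lambda>0$ chosen for each synapse.

**Theorem 3.** *For every sigmoid, three conditions on a filter $\mathcal F$ on $U^n$ are equivalent:*

*(a) $\mathcal F$ is a uniform limit of networks from $\mathrm{EN}^-$.*

*(b) $\mathcal F$ is a uniform limit of networks from $\mathrm{EN}^-$ with dynamic depth at most 2 and at most 11 layers.*

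*(c) $\mathcal F$ belongs to FM and has a nondecreasing steady state.*

*Dynamic depth 1 does not suffice, even if facilitation is allowed.*

Since $\mathcal D_{\lambda,\beta}\to1$ uniformly as $\lambda\to\infty$, the static synapses can be replaced by depressing ones that recover quickly. So the characterization and the bound of 11 layers also hold for the class $\mathrm{DN}^-$ of Maass and Sontag with nonnegative weights.

**Corollary 2.**

1. *Conditions (a) and (c) remain equivalent if all dynamic synapses share one arbitrarily prescribed value of $\lambda$.*
2. *Suppose the dynamic synapses have the form $x\cdot\mathcal D_{\lambda,\beta}x\cdot\mathcal D_{\lambda',\beta'}x$, with $\beta,\beta'>0$ fixed and $\lambda,\lambda'$ free. Then excitatory networks of dynamic depth 2 approximate all of FM.*

**Proof of Theorem 3.** Clearly (b) implies (a). Also (a) implies (c), since all synapses have nondecreasing steady states. By lemma 1 and remark 2, (c) implies (b) once we prove implication 3.3 for the order of $\mathcal E_2$.

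Apply a depressing synapse to $\frac12+\varepsilon G$ and let $\varepsilon\to0$. Lemma 2 and equation 2.4 give

$$A_\mu G:=G-\kappa M_\mu G\in\mathcal E_{d+1}\qquad\text{for }G\in\mathcal E_d,\ \ \mu>\beta/2,\ \ \kappa=\beta/(2\mu). \tag{3.5}$$

Let $u\preceq v$ in the order of $\mathcal E_2$, with $u\ne v$. We apply lemma 4 to the cone $\mathcal E_1$.

*Step 1: Assumption (i) holds for every $a>0$.* If $G\in\mathcal E_1$ and $Gu(0)=Gv(0)$, then equation 3.5 gives $M_\mu(Gv-Gu)(0)\le0$ for all large $\mu$. Now use part 3 of remark 1.

*Step 2: Assumption (ii) holds for some $a>0$.* If $u(0)\neq v(0)$, an input line distinguishes $u$ from $v$ at time 0. Otherwise choose $i$ with $u_i\ne v_i$. As in Maass and Sontag (2000), uniqueness of the Laplace transform gives $M_\mu u_i(0)\ne M_\mu v_i(0)$ for some $\mu>\beta/2$. Then $A_\mu$, applied to the $i$th input line, distinguishes them.

In either case some $K\in\mathcal E_1$ has $Ku(0)\ne Kv(0)$. Since $u\preceq v$, we have $Ku(0)<Kv(0)$, and (ii) follows by continuity.

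*Step 3: For all $t\le0$,*

$$u(t)\le u(0)\le v(0)\le v(t). \tag{3.6}$$

The middle inequality follows from $u\preceq v$. Suppose that $v_i(s)<\theta<v_i(0)$ for some $s<0$. The function $x=\min(v_i,\theta)$ equals $\theta$ on some interval $[-b,0]$. On this interval,

$$A_\mu x(t)=(1-\kappa)\theta+\kappa\mu e^{-\mu t}\int_{-\infty}^{-b}e^{\mu r}\big(\theta-x(r)\big)\,dr .$$

The integral is positive, so $A_\mu x$ is strictly decreasing there. But $A_\mu x$ is the response to $v$ of a filter in $\mathcal E_1$, which contradicts lemma 4. Likewise, if $u_i(0)<\theta<u_i(s)$, then $A_\mu\max(u_i,\theta)$ is strictly increasing just before time 0, again contradicting lemma 4.

*Step 4: Both inputs are constant.* Choose $i$ with $u_i\ne v_i$. By inequality 3.6 and step 1, $u_i(0)<v_i(0)$. By inequality 3.6 again, the $i$th input line now satisfies (ii) for *every* $a>0$. Lemma 4 gives $v(t)\le v(0)$ and $u(t)\ge u(0)$ for all $t\le0$. Together with inequality 3.6, this proves implication 3.3.

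For the last assertion of the theorem, let every component of $u$ be the constant $B_0$. Let $v$ be nondecreasing in time, with $v_1(-1)<v_1(0)$. A signal of dynamic depth 0 is then a constant $c$ for the input $u$, and a nondecreasing function $x\ge c$ for the input $v$. For any $\mathcal D=\mathcal D_{\lambda,\beta}$,

$$x(0)\,\mathcal Dx(0)\ge x(0)\,\bar{\mathcal D}(x(0))\ge c\,\bar{\mathcal D}(c).$$

Any facilitation factor is also at least as large for $x$ as for $c$. Thus $Nu(0)\le Nv(0)$ for every excitatory network $N$ of dynamic depth at most 1. The filter $u_1(t-1)-u_1(t)$ violates this inequality, although its steady state is zero. ∎

**Proof of Corollary 2.** For part 1, the prescribed $\lambda$ provides the single operator $A=A_{\mu_0}$, where $\mu_0=\lambda+\beta/2$. Its transfer function is $(s+\lambda)/(s+\mu_0)$. For complex $\zeta$ with $|\zeta|<1$, the operator $I-\zeta A$ has transfer function

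$$(1-\zeta)\frac{s+\mu}{s+\mu_0},\qquad \mu=\lambda+\frac{\beta}{2(1-\zeta)} .$$

Since $\operatorname{Re}\mu>0$, this operator is invertible on the bounded continuous functions. The spectral radius of $A$ is therefore at most 1. For real $0<\zeta<1$ we obtain the norm-convergent series

$$(1-\zeta)\sum_{j\ge0}\zeta^jA^j=I-(1-\mu_0/\mu)M_\mu .$$

Its coefficients are positive, and $\mu$ ranges over $(\mu_0,\infty)$. Hence for every $\mu>\mu_0$, the cone $\mathcal E$ is closed under $I-\kappa M_\mu$ with some $\kappa>0$. Steps 1 to 4 use nothing more about equation 3.5. They therefore apply with $\mathcal E$ in place of both $\mathcal E_1$ and $\mathcal E_2$.

For part 2, letting $\lambda'\to\infty$ recovers the synapses of $\mathrm{EN}^-$. So implication 3.3 holds for the order of $\mathcal E_2$. If $\lambda\lambda'<\beta\beta'$, the sustained current is not nondecreasing on $[0,1]$, by remark 1. As in the proof of theorem 1, one such synapse rules out $c\preceq c'$ for distinct constants. Lemma 1 gives $\mathcal E_2=\mathrm{FM}$. ∎

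**3.4 Excitatory Networks with Facilitating Synapses Only.** With weights of both signs, facilitation and depression have the same power, and one layer is as good as many (Maass & Sontag, 2000). Both facts fail for excitatory networks. As in the theory of monotone systems (Angeli & Sontag, 2003), call $\mathcal F$ *monotone* if $u\le v$ on $(-\infty,0]$ implies $\mathcal Fu(0)\le\mathcal Fv(0)$.

**Theorem 4.** *Networks from EN approximate exactly the monotone filters in FM, and no bounded dynamic depth suffices for this. More precisely, let $\varepsilon_d$ be the distance of the delay $u\mapsto\mathcal S_Tu_1$ from the networks in EN of dynamic depth at most $d$. For $T>0$ and $d\ge2$,*

$$\min\Big\{\frac{B_1-B_0}2,\ \frac{B_2T}{8d+4}\Big\}\le \varepsilon_d\le\frac{B_2T}{4\lfloor d/2\rfloor}.$$

**Proof.** All networks in EN are monotone, and $\mathcal E$ contains all delayed input lines by lemmas 2 and 3. Its order is therefore the pointwise order on the past. Lemma 1 gives the first claim.

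For the upper bound, use equation 3.2 with $k=\lfloor d/2\rfloor$ and $w=T/k$. By lemma 3, $\mathcal S_TCu_1$ defines a filter in $\mathcal E_{2k}$. The interval centered at $t$ shows that $u_1\le Cu_1\le u_1+B_2w/2$. Subtracting the constant $B_2w/4$ gives the bound.

For the lower bound, let $h$ be the minimum in the statement and put $w=4h/B_2$. Let $b$ be the symmetric tent function with support $[0,w]$ and height $2h$. Define

$$u_1=B_0+b,\qquad v_1=B_0+2h-b,$$

and let all other components of both inputs equal $B_0$. We claim that every input line or gate $G$ of dynamic depth at most $j$ satisfies

$$Gu(t)\le Gv(t')\qquad\text{whenever }\ |t-t'|\ge w\ \text{ or }\ t\ge(2j+1)w. \tag{3.7}$$

For input lines this holds because $t$ or $t'$ lies outside $(0,w)$. The property is preserved by nonnegative sums and by $\sigma$, and it becomes weaker as $j$ grows. In view of equation 2.2, it remains to show that if $G$ has the property for $j$, then $M_\mu G$ has it for $j+1$.

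Put $g(\tau)=Gv(t'-\tau)-Gu(t-\tau)$. If $|t-t'|\ge w$, then $g\ge0$ and we are done. Otherwise $|t-t'|<w$ and $t\ge(2j+3)w$, so $g\ge0$ on $[0,2w]$. Moreover, the first alternative in 3.7 gives

$$Gu(t-\tau)\le Gv(t'-\tau-2w),\qquad Gu(t-\tau-2w)\le Gv(t'-\tau).$$

Adding these shows that $g(\tau)+g(\tau+2w)\ge0$ for all $\tau$. Hence

$$(1+e^{-2\mu w})\int_0^\infty e^{-\mu\tau}g(\tau)\,d\tau=\int_0^{2w}e^{-\mu\tau}g(\tau)\,d\tau+\int_0^\infty e^{-\mu(\tau+2w)}\big(g(\tau)+g(\tau+2w)\big)\,d\tau\ge0 .$$

This proves the claim.

Now take $t=t'=T+w/2$, which is at least $(2d+1)w$ by the choice of $h$. Every network $N$ of dynamic depth at most $d$ satisfies $Nu(t)\le Nv(t)$. On the other hand, $u_1(t-T)-v_1(t-T)=2h$. So $N$ errs by at least $h$ on one of the two inputs. ∎

By theorem 3, the corresponding distance for depressing synapses is already zero at $d=2$.

## 4 Computations on Spatiotemporal Patterns

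Sensory inputs usually depend on a location $p\in\mathbb R^k$ as well as on time. Let the inputs now be the functions $u:\mathbb R^k\times\mathbb R\to[B_0,B_1]^n$ whose components have Lipschitz constant at most $B_2$. As in section 4 of Maass and Sontag (2000), a network reads finitely many input lines $u_i(p,\cdot)$. Fading memory refers to uniform convergence on compact subsets of $\mathbb R^k\times(-\infty,0]$. The steady state of a filter is its restriction to patterns that do not depend on time, ordered pointwise.

**Theorem 5.** *With these conventions, theorem 1 (omitting condition (c)) and theorems 2 and 3 hold for spatiotemporal inputs.*

**Proof.** The space of past inputs is again compact by the Arzelà–Ascoli theorem, and the inputs are uniformly Lipschitz in time. Lemmas 1 to 4 therefore hold with the same proofs. The remaining arguments examine one input line at a time. They use only that distinct inputs differ on some line and that an input is constant in time when all its lines are. They apply with the index $i$ replaced by the pair $(i,p)$. For the counterexample at dynamic depth 1, take inputs that do not depend on $p$. ∎

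In particular, every filter in FM that vanishes on still images can be approximated without inhibition. An example is the motion detector of Hassenstein and Reichardt (1956),

$$u(p,t-T)\,u(p',t)-u(p',t-T)\,u(p,t),$$

including the subtraction between its two opponent halves.

## 5 Conclusion

We have shown that the approximation theorem of Maass and Sontag survives the removal of all negative weights almost intact, provided that synapses depress. Under the standard model, the exact loss is given by inequality 3.1 and depends only on the response to constant inputs. When the sustained synaptic current declines at high rates, there is no loss. The sign constraint also separates two mechanisms that are equivalent without it. Depression reaches its full power with two dynamic synapses in series, whereas facilitation reaches only the monotone filters and needs unbounded depth to do so.

These are statements about what can be approximated in principle. Our constructions use large weights and small modulations of firing rates, and we have given no bounds on network size or on sensitivity to noise. It remains open how much inhibition saves in these respects.
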